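\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{A Normal Law at Every Significance Level for the Joint CDF of Multivariate Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint CDF value $Q$ of an order statistic is used to merge ranked lists, but it is not a p-value. We find its conversion to a p-value when each of $n$ sources supplies $d\ge2$ different kinds of list. With $a_n$ the null mean of $-\log Q$, the statistic $\sqrt{-2\log Q}-\sqrt{2a_n}$ is asymptotically standard normal. Its normal tail gives the exact p-value on the logarithmic scale, uniformly over all possible data, however extreme. We also prove that under the null hypothesis this statistic is asymptotically a sum of $n$ entries of a fixed table, which can be evaluated in linear time.
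\end{abstract}

\section{Introduction}

A gene may be ranked in many studies, and each study may rank it by several assays. The studies are interchangeable, while the assays are not. With a single assay, a standard way to pool the evidence is to sort the gene's normalized ranks and evaluate the joint CDF of uniform order statistics at the result. Thiagarajan \cite{T} sought two things from this method: an output that can be read as a p-value, and a running time linear in the input.

With several assays, each study contributes a point of a cube. The joint CDF value becomes the probability that a random sample can be matched, point by point, beneath the observed one. This quantity is harder to compute, but both goals turn out to have simple asymptotic answers. The reason is that a random sample can pass beneath a typical observed sample only by drifting downward, and the cheapest drift is almost the same for all typical observations.

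\section{Definition}

Let $I=(0,1)^d$, ordered coordinatewise, and let $v(x)=x_1\cdots x_d$. The \textbf{rank ratio} of an element in a list is its rank divided by the length of the list. An element is described by $R=(R_1,\dots,R_n)\in I^n$, where $R_i$ holds its $d$ rank ratios from source $i$. The null hypothesis is that all lists are independent random permutations. As in earlier work we take the lists to be long, so that under the null the $R_i$ are independent and uniform on $I$.

Write $S\le R$ if some permutation $\pi$ has $S_{\pi(i)}\le R_i$ for all $i$. With $S$ a uniform sample of the same length as $R$, define
\[
Q(R)=\P(S\le R),\qquad Z(R)=-\log Q(R),\qquad p(R)=\P\big(Q(S)\le Q(R)\big).
\]
Thus $Q$ is the \textbf{joint CDF value} and $p$ is its exact p-value. For $d=1$, the order and the value $Q=n!\,V$ are those of \cite{T}.

We identify a list with its counting measure, so that $R(g)=\sum_i g(R_i)$. A \textbf{down-set} is a subset of $I$ containing every point below any of its points. Put
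\[
M(R,S)=\max_{A\text{ down-set}}\big(R(A)-S(A)\big).
\]
By Hall's theorem, $M$ is the number of points of $R$ left over by a largest matching of points of $S$ to points of $R$ above them. In particular $S\le R$ if and only if $M=0$.

Throughout, $L=\log n$, $\eta(r)=r\log r-r+1$, and $\bar\Phi$ is the upper standard normal tail. Volume is $|\cdot|$, the norm of $L^2(I)$ is $\|\cdot\|$, and monotonicity is meant weakly. Constants $c,C>0$ depend only on $d$, and $n$ is large.

\section{Previous Usage}

For $d=1$, Stuart et al.\ \cite{stuart} used $Q$ itself as a p-value. Aerts et al.\ \cite{aerts} observed that it is not uniform, and fitted beta and gamma laws to simulations. Thiagarajan \cite{T} proposed applying $V$ to cumulative rank frequencies instead. Those frequencies are discrete, so they cannot have the uniform conditional laws on which that proposal rests. On the theoretical side, the ballot theorem gives $\E Q=1/(n+1)$ for $d=1$. Mallein and Mi\l o\'s \cite{MM} proved a first-order law for the closely related probability that a random walk stays above a frozen random walk.

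For $d\ge2$, the closest work concerns $M$, which is known as the up-right matching problem. Let
\[
\varphi(m)=m^{-1/2}\log^{3/4}(m+e^2)\quad(d=2),\qquad \varphi(m)=m^{-1/d}\quad(d\ge3).
\]
We will use the fact that independent uniform samples satisfy
\begin{equation}\label{known}
\E M(R,S)\asymp n\varphi(n).
\end{equation}
See \cite{shor,LS,RT} for $d=2$ and \cite{dudley,KLM,han} for $d\ge3$. Leading constants for related planar problems have recently been obtained by coarse-graining \cite{OPW,COP}, and an analogous comparability probability for the Bruhat order is studied in \cite{CM}. These results do not describe the fluctuations of $Q$, and we know of no earlier limit law for $Q$ when $d\ge2$.

\section{Proposed Usage}

Let $a_n=\E Z$ under the null hypothesis. We propose to treat
\[
X(R)=\sqrt{-2\log Q(R)}-\sqrt{2a_n}
\]
as a standard normal score. Write $b=L^{7/2}$ if $d=2$, and $b=n^{1-2/d}$ if $d\ge3$.

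\begin{theorem}\label{main}
Fix $d\ge2$. Then $a_n\asymp b$, and under the null hypothesis $X$ converges in law to $N(0,1)$. Moreover, there are $\epsilon_n\to0$ such that \emph{every} $R\in I^n$ satisfies
\[
\big|\log p(R)-\log\bar\Phi(X(R))\big|\le\epsilon_n\big(1+|\log\bar\Phi(X(R))|\big).
\]
\end{theorem}

So a single number $a_n$ calibrates the joint CDF from the center of its distribution to the farthest tail. The proof is completed in Section 7.

The theorem also shows how $p$ compares with all other ways of combining the lists. Call $p'$ \emph{valid} if $\P(p'\le s)\le s$ for all $s$, and \emph{monotone} if $S\le R$ implies $p'(S)\le p'(R)$. Measure evidence by $\zeta(s)=\sqrt{-2\log s}$.

\begin{corollary}
Uniformly over all valid monotone $p'$ and all $R$,
\[
\zeta(p(R))\ge(1-o(1))\big(\zeta(p'(R))-\sqrt{2a_n}\big)_+-o(1).
\]
No valid p-value satisfies this bound with $\sqrt{2a_n}$ reduced by an amount tending to infinity.
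\end{corollary}

\begin{proof}
The event $\{S\le R\}$ is contained in $\{p'(S)\le p'(R)\}$, so
\begin{equation}\label{floor}
p'(R)\ge Q(R).
\end{equation}
The first claim follows from Theorem \ref{main} and $\bar\Phi(z)\le e^{-z_+^2/2}$. For the second, let $\tilde p$ be valid. By the normal limit, some $R$ has $\tilde p(R)>1/2$ and $X(R)\ge-1$. Take $p'$ equal to $Q(R)$ on $\{S:S\le R\}$ and to $1$ elsewhere. Then $\zeta(p'(R))\ge\sqrt{2a_n}-1$, while $\zeta(\tilde p(R))$ is bounded.
\end{proof}

\section{Previous Methods of Computation}

For $d=1$ and sorted rank ratios, \cite{stuart} uses the recursion $Q(R)=\sum_i(r_i-r_{i-1})Q(R_{-i})$, where $R_{-i}$ omits the $i$th point. Methods with $O(n^2)$ operations appear in \cite{aerts,mosc}. The linear-time recursion of \cite{T} is incorrect: at $(1,1,1)$ it returns $V=0$ instead of $1/6$.

All of these methods depend on sorting. The identity behind the first one, however, holds in every dimension. Define
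\[
\rho_R(x)=\frac{\P(S\le R\mid S_n=x)}{Q(R)},\qquad \Lambda(R)=n\int_I\frac{dy}{1+R([y,\one))}.
\]
Thus $\rho_R$ is the density of one point of $S$ given $S\le R$. For $d=1$, part (a) below turns $\int\rho_R=1$ into the recursion of \cite{stuart}.

\begin{lemma}\label{exact}
\begin{enumerate}
\item[(a)] The density $\rho_R$ is decreasing, $\rho_R(R_i)=Q(R_{-i})/Q(R)$, and $n\int\eta(\rho_R)\le Z(R)$.
\item[(b)] If $R$ has $m$ points and $R+x$ is $R$ with the point $x$ appended, then
\[
v(x)\le\frac{Q(R+x)}{Q(R)}\le(m+1)\int_I\frac{dy}{1+R([y,\one))}.
\]
\item[(c)] Under the null hypothesis, $\E\exp(c\Lambda/L^d)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear. A point common to $R$ and $S$ cancels in $M$, which gives the identity. The law of $S$ given $S\le R$ has relative entropy $Z(R)$ with respect to the uniform product law. This is at least the sum of the relative entropies of its marginals.

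(b) For the lower bound, put the last point of $S$ below $x$. For the upper bound, let $S$ have $m+1$ points and let $U=\{j:S_{-j}\le R\}$. This set is nonempty if $S\le R+x$. If $j\in U$, then $S_j$ can replace the partner of any point of $R$ above it, so $\#U\ge1+R([S_j,\one))$. Now take expectations in $1\{U\ne\emptyset\}=\sum_{j\in U}1/\#U$.

(c) If $N$ is binomial with parameters $n$ and $s$, then for integers $q\ge1$,
\[
\E(1+N)^{-q}\le q!\,\E\frac1{(N+1)\cdots(N+q)}\le\frac{q!}{(ns)^q}.
\]
Minkowski's inequality gives $(\E\Lambda^q)^{1/q}\le q\int\min(n,1/v)\le CqL^d$, which suffices.
\end{proof}

\section{Improved Method of Computation}

From now on $d\ge2$ and $\ell=\log b$.

\begin{theorem}\label{linear}
There is a decreasing function $h$ of mean zero, depending only on $n$ and $d$ and constant on the cells of a grid with $L^{O(1)}$ cells, with the following property. Put
\[
\sigma=\sqrt n\,\|h\|,\qquad T(R)=\frac1\sigma\sum_{i=1}^nh(R_i).
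\]
Then under the null hypothesis,
\[
\P\big(|X-T|>z/\ell\big)\le Ce^{-\ell z^2}\qquad\text{for }1\le z\le\ell^{-25}\sqrt b.
\]
\end{theorem}

We first construct $h$ as the cheapest drift that overcomes the matching deficit. We then bound $Z$ from below and from above. Together these bounds force $\rho_R\approx e^h$. By Lemma \ref{exact}(a), this says that the point $R_i$ contributes about $h(R_i)$ to $Z$.

\subsection{The weights}

\paragraph{Grids.} Let $\gamma$ be a small power of two. Cut $(0,1)$ at the points whose logit $\log\frac{x}{1-x}$ equals $j\gamma$, for integers $|j|\le\lceil L\rceil/\gamma^2$. Products of the resulting intervals are the \emph{cells} of mesh $\gamma$. Their number is $\nu\le C(L/\gamma^2)^d$, and we write $m_B=n|B|$ for a cell $B$.

A cell is \emph{outer} if one of its sides is among the first two or last two intervals, and \emph{inner} otherwise. Let $\Omega$ be the union of the outer cells. Each point of $\Omega$ has a coordinate within $2e^{-L/\gamma}$ of $0$ or $1$.

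Let $\tau:I\to I$ add $\gamma$ to every logit. This bijection preserves the order, satisfies $x\le\tau x\le2x$, and has Jacobian $1+O(\gamma)$. If $B$ is inner, then $\tau B$ is a cell entirely above $B$, and $\tau^{-1}B$ is a cell entirely below it.

Except in Section 6.3, the mesh is $\delta$, the largest power of two not exceeding $\ell^{-120}$. Put
\[
k=\lfloor b^{0.6}\rfloor,\qquad t=(L/\delta^2)^{d-1},\qquad \Delta=\ell^{-30}\sqrt b.
\]
To compare sizes, note that $1/\delta=b^{o(1)}$, while $L=b^{2/7}$ for $d=2$ and $L=b^{o(1)}$ for $d\ge3$. Let $\mathcal A$ be the family of down-sets that are unions of cells. Each two-dimensional slice of such a set is given by a lattice path, so $\#\mathcal A\le e^{Ct}$. For $A\in\mathcal A$, let $D_A=\tau A\setminus\tau^{-1}A$.

\paragraph{Matching deficits.} Let $W_m$ be the difference of two independent Poisson processes of intensity $m$, and put
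\[
\Gamma_m(D)=\E\max_{A\text{ down-set}}W_m(A\cap D).
\]
In each of $m$ and $D$, this quantity is subadditive, and it is increasing by Jensen's inequality. It is additive over sets with no comparable points between them. Taking complements shows that it is invariant under $x\mapsto\one-x$. For a box $B$ it equals $F(m|B|)$ for a single function $F$. By \eqref{known}, $F(m)\asymp m\varphi(m)$ for $m\ge1$, and $F(m)\le m\le m\varphi(m)$ for $m\le1$.

We also use Talagrand's inequality \cite{tal} in the following form. Let $R,S$ be independent $n$-samples from densities at most $2$, and let $W=R-S-\E(R-S)$. Let $U=\sup_gW(g)$ over a pointwise separable class with $|g|\le\psi$. For $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{conc}
|U-\E U|\le C\big(\|\psi\|\sqrt{nu}+\|\psi\|_\infty u\big).
\end{equation}
Making the sample sizes Poisson changes $\E U$ by $O(\sqrt n\|\psi\|)$, so we may use the Poisson mean in \eqref{conc}.

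\paragraph{Two crude drifts.} For a down-set $A$, let $A^\flat=A$ if $|A|\le1/2$, and $A^\flat=\one-A^c$ otherwise. For bounded decreasing $g\ge0$, define the mean-zero function
\[
g^\circ(x)=g(x)-g(\one-x)+2\Big(\int g\Big)\sum_j(1-2x_j).
\]
Then
\begin{equation}\label{sym}
\int_Ag^\circ\ge\int_{A^\flat}g.
\end{equation}
By antisymmetry it suffices to check this for $|A|\le1/2$. Harris's inequality gives $\int_Ag(\one-x)\,dx\le|A|\int g$. Also, $\int_A(1-2x_j)\,dx$ is the mean variance of $1_A$ in coordinate $j$. By the Efron--Stein inequality these integrals sum to at least $|A|(1-|A|)\ge|A|/2$, and \eqref{sym} follows.

We apply this to
\[
g_0=\varphi\big(\max(nv,\sqrt b)\big),\qquad g_1=\big(t/\max(nv,\sqrt b)\big)^{1/2}.
\]
Both are at most $b^{-c}$. Direct integration gives $n\|g_0\|^2\le Cb$ and $n\|g_1\|^2\le CtL^d\le\delta b$. We claim that
\begin{equation}\label{crude}
\Gamma_{sn}(D_A)\le C\sqrt s\,n\int_Ag_0^\circ+k\qquad(0<s\le1,\ A\in\mathcal A).
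\end{equation}
By reflection, the left side is at most $\Gamma_{sn}(\tau A^\flat)$. This is at most $\sum F(sn|B|)$, summed over the dyadic boxes $B=\prod_i[2^{-j_i-1},2^{-j_i})$ that meet $\tau A^\flat$. The corresponding boxes $B/4$ are disjoint and lie in $A^\flat$. If $n|B|\ge\sqrt b$, then $F(sn|B|)\le C\sqrt s\,n\int_{B/4}g_0$. The remaining boxes contribute $O(L^{d-1}\sqrt b\,\varphi(\sqrt b))\le k$. Now use \eqref{sym}.

\paragraph{The optimal drift.} Write $G(A)=\Gamma_n(D_A)$. We define $h$ to be the function of least norm such that
\begin{equation}\label{qp}
\int h=0,\qquad n\int_Ah\ge G(A)-k\quad\text{for all }A\in\mathcal A.
\end{equation}
By \eqref{crude}, $Cg_0^\circ$ is feasible, so $h$ exists and $\sigma^2\le Cb$. Call $A$ \emph{tight} if its constraint is an equality. Lagrange multipliers give $c_A\ge0$, supported on tight sets, with
\begin{equation}\label{kkt}
h=\sum_Ac_A(1_A-|A|),\qquad \sigma^2\le\sum_Ac_AG(A).
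\end{equation}
Hence $h$ is decreasing and constant on cells. From now on let $\psi=h\circ\tau^{-1}-h\circ\tau=\sum_Ac_A1_{D_A}$.

\begin{lemma}\label{weights}
We have $\sigma^2\asymp b$, $\|h\|_\infty\le b^{-c}$ and $n\|\psi\|^2\le C\delta b$.
\end{lemma}

\begin{proof}
Label the intervals consecutively so that interval $j$ ends at logit $j\delta$. Let $A_j$ consist of the cells whose labels sum to at most $j$. The inner cells with sum exactly $j$ are mutually incomparable and lie in $D_{A_j}$. So $G(A_j)$ is at least the sum of $F(m_B)$ over these cells.

For $d\ge3$ and $j=0$, at least $c\delta^{1-d}$ of them have volume $\asymp\delta^d$. Thus $G(A_0)\ge cn^{1-1/d}$, and $\|h\|\ge cn^{-1/d}$.

For $d=2$, take $j=-r/\delta$ with $r$ an integer in $[L/4,L/2]$. At least $r/\delta$ of the cells have volume $\asymp\delta^2e^{-r}$, so $G(A_j)-k\ge cL^{7/4}\sqrt{ne^{-r}}$. Also $A_j\subset\{v\le e^{-r}\}$, which has volume $O(Le^{-r})$. Therefore $g=\sum_re^{r/2}1_{A_{-r/\delta}}$ has $\|g\|\le CL$ and $n\int gh\ge cL^{11/4}\sqrt n$. Cauchy--Schwarz gives $\sigma\ge cL^{7/4}$. In both cases $\sigma^2\ge cb$.

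Next we use a standard argument about supermodular constraints (compare \cite{fuji}). The number $G(A)$ is the expected maximum of $W_n(A')$ over down-sets with $\tau^{-1}A\subset A'\subset\tau A$. Taking unions and intersections of maximizers shows that $G$ is supermodular. So unions and intersections of tight sets are tight.

Neither $\emptyset$ nor $I$ is tight. Hence $h$ attains its maximum on the intersection $A$ of the sets with positive multiplier, and $A$ is tight and nonempty. By \eqref{crude}, $|A|\max h\le C\int_Ag_0^\circ$, so $\max h\le C\|g_0^\circ\|_\infty$. The complement of the union of those sets gives the same bound for $-\min h$.

Finally, $(x-y)^2\le2(x|x|-y|y|)$ for $x\ge y$. Apply this to $h\circ\tau^{-1}$ and $h\circ\tau$ and integrate. The Jacobian bound gives $\|\psi\|^2\le C\delta\|h\|^2$.
\end{proof}

Under the null, $T$ is therefore a standardized sum of independent terms of size $O(b^{-1/2-c})$. It converges in law to $N(0,1)$. The classical exponential bounds of Bernstein and Kolmogorov give, for $0\le z\le\ell\sqrt b$,
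\begin{equation}\label{cramer}
\log\E e^{zT}\le\frac{z^2}2+z\Delta,\qquad \P(|T|\ge z)\le2e^{-z^2/3},\qquad \log\P(T\ge z)\sim-\frac{z^2}2\ \text{ if }z\to\infty.
\end{equation}

\subsection{The drift is necessary}

Let $q_\lambda$ be the density proportional to $e^{\lambda h/\sigma}$, and let $\mathrm{KL}$ denote relative entropy.

\begin{lemma}\label{lower}
There is an event $\mathcal G_0$ of null probability at least $1-e^{-b\ell}$ with the following property. If $R\in\mathcal G_0$, $2Z(R)\le b\ell$ and $0\le\lambda\le\ell\sqrt b$, then
\begin{equation}\label{kl}
n\,\mathrm{KL}(\rho_R\,\|\,q_\lambda)\le Z-\lambda(\sigma+T-3\Delta)+\lambda^2/2.
\end{equation}
Consequently $\sqrt{2Z}\ge\min\big(\sqrt{b\ell},\,\sigma+T-3\Delta\big)$ on $\mathcal G_0$.
\end{lemma}

\begin{proof}
For independent uniform samples $R,S$, let
\[
U=\sum_Ac_A\max_{A'}\,(R-S)(1_{A'}-1_A),
\]
where $A'$ ranges over down-sets between $\tau^{-1}A$ and $\tau A$. This is a supremum over a class with envelope $\psi$. Its Poisson mean is at least $\sigma^2$, by \eqref{kkt}. By \eqref{conc} and Lemma \ref{weights}, the event $\{U<\sigma^2-\sigma\Delta\}$ has probability at most $e^{-2b\ell}$. Let $\mathcal G_0$ be the set of $R$ for which its conditional probability is at most $e^{-b\ell}$.

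If $S\le R$, then every $(R-S)(A')$ is at most $0$, and so $U\le\sigma(T(S)-T(R))$. For $R$ as in the statement, the exceptional event has probability at most $e^{-b\ell/2}$ given $S\le R$. Since $|T|\le n$, we get
\[
\E[T(S)\mid S\le R]\ge T(R)+\sigma-2\Delta.
\]
The left side of \eqref{kl} equals $n\int\eta(\rho_R)-\lambda\E[T(S)\mid S\le R]+\log\E e^{\lambda T}$. So \eqref{kl} follows from Lemma \ref{exact}(a) and \eqref{cramer}. For the last claim take $\lambda=\sqrt{2Z}>0$.
\end{proof}

\subsection{The drift is sufficient}

We first show, still with mesh $\delta$, that a drift close to $h$ matches almost every point of a typical sample.

\begin{lemma}\label{tilt}
There is a mean-zero $H$, constant on cells, with $\|H\|_\infty\le b^{-c}$ and $n\|H-h\|^2\le C\delta b$, such that the following holds. If $R'$ is a uniform sample and $S'$ is an independent sample from the density $1+H$, then $\P(M(R',S')>4k)\le1/n$.
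\end{lemma}

\begin{proof}
Let $\Pi$ denote averaging over cells, and take $H=h+C_1\Pi(\sqrt\delta\,g_0^\circ+g_1^\circ)$ with $C_1$ large. The norm bounds follow from those above. Let $W=R'-S'+nH\,dx$.

The set $D_A$ has volume at most $2|A^\flat|$, and so does either $\tau^{-1}A$ or its complement. By \eqref{conc} and a union bound, with probability at least $1-e^{-t}$, every $A\in\mathcal A$ satisfies
\[
W(\tau^{-1}A)+\sup_{A'\text{ down-set}}W(A'\cap D_A)\le\Gamma_{(1+\delta)n}(D_A)+C\sqrt{nt|A^\flat|}+Ct.
\]
Here we raised both Poisson intensities to $(1+\delta)n$, which can only increase the mean. We have $\Gamma_{(1+\delta)n}(D_A)\le G(A)+\Gamma_{\delta n}(D_A)$. Since $v\le|A^\flat|$ on $A^\flat$, we also have $\sqrt{nt|A^\flat|}\le n\int_{A^\flat}g_1+t^{1/2}b^{1/4}$. By \eqref{sym}, \eqref{crude} and \eqref{qp}, the right side above is at most $n\int_AH+3k$.

Now let $A'$ be any down-set. The sets $\{\Pi1_{A'}>s\}$, for $0<s<1$, belong to $\mathcal A$, and their indicators average to $\Pi1_{A'}$. So one of them, say $A$, has $\int_AH\le\int_{A'}H$. This $A$ contains every cell inside $A'$, and contains only cells that meet $A'$. Hence $\tau^{-1}A\subset A'\subset\tau A$ outside $\Omega$. With probability $1-O(n|\Omega|)$ no sample point lies in $\Omega$. Then $R'(A')-S'(A')=W(A')-n\int_{A'}H\le3k+1$.
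\end{proof}

The next lemma extends this to arbitrarily rare samples. We couple a rare sample to a typical one, using Marton's sequential coupling \cite{marton}, and copy their differences onto $S'$ one cell away.

\begin{lemma}\label{upper}
For every $z\ge0$, under the null hypothesis,
\[
\P\Big(\sqrt{2Z}>\sigma+z+C\ell^{-30}(z+\sqrt b)\Big)\le e^{-z^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be any event of probability $e^{-u}$, and put $w=b+u$. It suffices to find one $R\in\mathcal E$ with
\begin{equation}\label{goal}
\sqrt{2Z(R)}\le\sigma+\sqrt{2u}+C\delta^{1/4}\sqrt w.
\end{equation}
Let $\ell'=\min(\log w,L)\ge\ell$. In this proof the mesh is $\gamma$, the largest power of two not exceeding $(\ell')^{-120}$. This grid refines the earlier one, so $H$ is constant on its cells. We have $1/\gamma=w^{o(1)}$, $L\le w^{2/7}$ and $\nu\le w^{4/7+o(1)}$.

\emph{Step 1: coupling.} Draw $R$ from the null law conditioned on $\mathcal E$, and let $f_i$ be the density of $R_i$ given the earlier points. The chain rule gives $\E\sum_i\int\eta(f_i)=u$. At each step, couple $R_i$ maximally with a uniform point $R_i'$. Then $R'$ is a uniform sample.

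Among the indices with $R_i\ne R_i'$, let $r_B^+$ count those with $R_i\in B$, and let $r_B^-$ count those with $R_i'\in B$. Here $B$ is an inner cell; we set these quantities, and those derived from them, to zero for any other subscript. Put
\[
y_B^\pm=\frac1{m_B}\sum_i\int_B(f_i-1)_\pm,\qquad \hat r_B^\pm=\min\big(r_B^\pm,(1+\gamma)m_By_B^\pm\big).
\]
Note that $y_B^-\le1$. The compensator of $r_B^\pm$ is $m_By_B^\pm$, so $\exp\big(\gamma r_B^\pm-\gamma(1+\gamma)m_By_B^\pm\big)$ has mean at most $1$. Hence $\E(r_B^\pm-\hat r_B^\pm)\le1/\gamma$. Define
\[
J_1=\sum_Bm_B\big(\eta(1+y_B^+)+\eta(1-y_B^-)\big),\qquad J_2=\sum_{i:R_i\in\Omega}\log\frac1{v(R_i)}.
\]
Apply Jensen's inequality on the inner cells, and the inequality $fg\le\eta(f)+e^g$ on $\Omega$. This shows that $J=J_1+(1-2\gamma)J_2$ satisfies
\[
\E J\le u+n\int_\Omega v^{2\gamma-1}\le u+C\gamma^{-d}/n\le u+1.
\]
By Markov's inequality, $J\le u+1+\gamma w$ with probability at least $\gamma/2$.

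Independently draw $S'$ as in Lemma \ref{tilt}, with cell counts $s'_B$. Put $\chi=\sum_B(s_B'-\E s_B')^2/m_B$, so that $\E\chi\le2\nu$. Lemma \ref{exact}(c) gives $\E[\Lambda\mid\mathcal E]\le CL^d(u+1)$. Each of the following therefore fails with probability $o(\gamma)$:
\begin{gather*}
\sum_{B,\pm}(r_B^\pm-\hat r_B^\pm)\le w^{0.6},\qquad \chi\le\gamma w^{0.6},\qquad \Lambda(R)\le w^2,\\
R'(\Omega)=0,\qquad \P\big(M(R',S')\le4k\mid R',s'\big)\ge1/2.
\end{gather*}
Fix $R\in\mathcal E$, $R'$ and $s'$ satisfying all of these and the bound on $J$. The points of $S'$ remain independent and uniform within their cells.

\emph{Step 2: copying the differences.} For each inner cell $B$, remove $\min(r_B^-,s'_{\tau B})$ of the points of $R'$ counted by $r_B^-$, together with equally many random points of $S'$ in $\tau B$. Afterwards, for each inner $B$, add to $R'$ the points counted by $r_B^+$, and add to $S'$ equally many fresh uniform points of $\tau^{-1}B$. Neither operation increases $R'(A)-S'(A)$ for any down-set $A$.

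The first list becomes a list $R''$ made of the points of $R$ outside $\Omega$ and $K$ extra points. The second has independent uniform points in each cell, with counts $s_B$. Explicitly,
\[
K=\sum_B(r^-_{\tau^{-1}B}-s'_B)_+\le n,\qquad s_B=(s'_B-r^-_{\tau^{-1}B})_++r^+_{\tau B}.
\]
Let $\mathcal I(s)=\sum_Bm_B\eta(s_B/m_B)$. By Stirling's formula, a Poisson process of intensity $n$ has counts $s$ with probability at least $e^{-\mathcal I(s)-C\nu L}$. Conditioning on the total only increases this. So a uniform sample $S$ of the same length as $R''$ has
\[
\P\big(M(R'',S)\le4k\big)\ge\tfrac12e^{-\mathcal I(s)-C\nu L}.
\]
By symmetry, we may prescribe which $4k$ points of $S$ are allowed to be unmatched, losing a factor of at most $(2n)^{4k}$. We then require these points to lie in $(0,e^{-2L/\gamma})^d$, which is below all of $R''$. (If $S$ has fewer than $4k$ points, place them all there.) This gives $Z(R'')\le\mathcal I(s)+Cw^{0.9}$.

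Now use Lemma \ref{exact}(b) to add the points of $R$ in $\Omega$, and then to delete the $K$ extra points. Each deletion costs at most $\log(2\Lambda(R))\le3\ell'$, since $\Lambda(R)\le\min(w^2,n)$. Hence
\begin{equation}\label{surgery}
Z(R)\le\mathcal I(s)+J_2+3\ell'K+Cw^{0.9}.
\end{equation}

\emph{Step 3: the cost.} Let $\varepsilon_B$ be $s'_B/m_B-1$ clipped to $[-2\gamma,2\gamma]$. Then
\[
\Big(\sum_Bm_B\varepsilon_B^2\Big)^{1/2}\le\sqrt n\|H\|+\sqrt\chi\le\sigma+C\sqrt{\delta w},
\]
\[
\sum_B|s'_B-m_B(1+\varepsilon_B)|\le\frac\chi\gamma+n\int(|H|-\gamma)_+\le2w^{0.6}.
\]
The last integral term vanishes if $w\le b^2$, and is at most $Cb/\gamma\le w^{0.6}$ otherwise.

In the formulas for $K$ and $s$, replace $s'_B$ by $m_B(1+\varepsilon_B)$ and $r^\pm$ by $\hat r^\pm$. Call the results $\hat K$ and $\hat s$. The total change is $O(w^{0.6})$. Since $|\log m_B|\le CL/\gamma$ and all counts are $O(n)$, we have $|\mathcal I(s)-\mathcal I(\hat s)|\le Cw^{0.9}$.

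The term of $\hat K$ indexed by $B$ is at most $C\gamma m_B$, and it vanishes unless $y^-_{\tau^{-1}B}\ge1/2$. So $\hat K\le C\gamma J_1$, and $K\le C\gamma w$.

To bound $\mathcal I(\hat s)$ we use the following inequality. For $0\le\varepsilon\le2\gamma$ and $y\ge0$, with $y\le1$ in the case of the minus sign,
\[
\eta\Big(\big(1\pm(\varepsilon+(1+C\gamma)y)\big)_+\Big)^{1/2}\le(1+C'\gamma^{1/4})\Big(\frac\varepsilon{\sqrt2}+\eta(1\pm y)^{1/2}\Big).
\]
For $y\le\sqrt\gamma$ this follows from Taylor's formula. For larger $y$, the left side merely multiplies $y$ by $1+O(\sqrt\gamma)$. This multiplies $\eta(1\pm y)$ by $1+O(\gamma^{1/4})$. Indeed, its logarithm is Lipschitz in $\log y$, except for the minus sign with $y\ge1/2$, where $\eta$ is bounded below and $\frac12$-H\"older.

The ratio $\hat s_B/m_B$ lies between the two arguments on the left, taken with $\varepsilon=|\varepsilon_B|$ and $y=y^\pm_{\tau^{\pm1}B}$. Convexity of $\eta$ and Minkowski's inequality now give
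\[
\sqrt{2\mathcal I(\hat s)}\le(1+C\gamma^{1/4})\big(\sigma+C\sqrt{\delta w}+\sqrt{2J_1}\big).
\]
Substituting into \eqref{surgery},
\[
2Z(R)\le(1+C\gamma^{1/4})\big(\sigma+C\sqrt{\delta w}+\sqrt{2J}\big)^2+C\gamma\ell'w+Cw^{0.9}.
\]
Since $J\le u+1+\gamma w$, this implies \eqref{goal}.
\end{proof}

Lemmas \ref{lower} and \ref{upper}, with \eqref{cramer}, show that $\sqrt{2Z}=\sigma+O(\Delta)$ outside an event of probability $O(e^{-\Delta^2/3})$. This probability is smaller than every power of $1/n$. Also $0\le Z\le\sum_i\log(1/v(R_i))$, so $\E Z^2\le Cn^2$. Therefore
\begin{equation}\label{mean}
\sqrt{2a_n}=\sigma+O(\Delta).
\end{equation}

\subsection{Linearization}

The error $\Delta$ is still far larger than the fluctuations of $X$. We remove it by examining the effect of each point separately.

\begin{proof}[Proof of Theorem \ref{linear}]
Let $\beta=\ell^{-10}$. Let $\mathcal G$ be the part of $\mathcal G_0$ on which
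\[
|T|\le2\beta\sqrt b,\qquad |\sqrt{2Z}-\sigma|\le3\beta\sqrt b,\qquad \Lambda\le b^2,\qquad \sum_B(R(B)-2m_B)_+\le2\beta^2b.
\]
Then $\P(\mathcal G^c)\le Ce^{-\beta^2b}$. For the first three conditions use \eqref{cramer} and Lemmas \ref{lower}, \ref{upper} and \ref{exact}(c). For the last, each of the $2^\nu$ unions of cells $D$ satisfies $\E e^{R(D)-2n|D|}\le1$, and $\nu\le\beta^2b$.

Put $Y=Z(R)-R(h)$ and $Y_i=Z(R_{-i})-R_{-i}(h)$. By Lemma \ref{exact}(a),
\[
\xi_i:=Y-Y_i=\log\rho_R(R_i)-h(R_i).
\]

\emph{Step 1: individual increments.} Work on $\mathcal G$. Lemma \ref{exact}(b) gives $\rho_R(R_i)\ge1/(2\Lambda)\ge1/(2b^2)$. If $\rho_R(x)\ge e^2$, then monotonicity gives $nv(x)\rho_R(x)\le n\int\eta(\rho_R)\le Cb$. Call $x$ \emph{deep} if $nv(x)<b^{-2}$. These bounds show that $|\log\rho_R(R_i)|\le4\ell$ if $R_i$ is not deep, and $|\xi_i|\le3\log(1/(nv(R_i)))$ if it is.

\emph{Step 2: their sum of squares.} On $\mathcal G$, \eqref{kl} gives $n\,\mathrm{KL}(\rho_R\|q_\sigma)\le C\beta b$. Relative entropy dominates squared Hellinger distance, and $\int e^h=1+O(b/n)$. Hence $n\|\sqrt{\rho_R}-e^{h/2}\|^2\le C\beta b$. Let $\omega$ be $\log\rho_R$ clipped to $[-4\ell,4\ell]$. Since $|\omega-h|\le C\ell|\sqrt{\rho_R}-e^{h/2}|$, we get $n\|\omega-h\|^2\le C\ell^2\beta b$.

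To pass from this integral to the sample points, recall that $\omega$ and $h$ are both decreasing. For $x,y$ in the same inner cell, $\tau^{-1}y\le x\le\tau y$, and so
\[
|\omega-h|(x)\le|\omega-h|(\tau y)+|\omega-h|(\tau^{-1}y)+\psi(y).
\]
Square, integrate over $y$, and use Lemma \ref{weights}. This gives $\sum_{B\text{ inner}}m_B\sup_B(\omega-h)^2\le C\ell^2\beta b$. At most $2\beta^2b+1$ sample points lie in $\Omega$ or are in excess of $2m_B$ in their cell. Therefore, on $\mathcal G$,
\begin{equation}\label{squares}
\sum_{i:\,R_i\text{ not deep}}\xi_i^2\le C\ell^{-8}b.
\end{equation}

\emph{Step 3: concentration.} Choose $C_2$ so that $|Y|\le C_2b$ on $\mathcal G$. Let $\bar Y$ and $\bar Y_i$ be $Y$ and $Y_i$ clipped to $[-C_2b,C_2b]$, and let $\mu(\theta)=\E e^{\theta\bar Y}$. We use the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM}. With $\phi(s)=e^s-s-1$, it gives the first inequality in
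\[
\theta\mu'(\theta)-\mu(\theta)\log\mu(\theta)\le\sum_i\E\big[e^{\theta\bar Y}\phi(-\theta(\bar Y-\bar Y_i))\big]\le\theta^2\sum_i\E\big[(\bar Y-\bar Y_i)^2\max(e^{\theta\bar Y},e^{\theta\bar Y_i})\big].
\]
Let $|\theta|\le\ell^{-21}$, note that $|\bar Y-\bar Y_i|\le|\xi_i|$, and split the last sum into three parts.
\begin{itemize}
\item The complement of $\mathcal G$ contributes at most $Cnb^2e^{2C_2|\theta|b-\beta^2b}\mu(\theta)\le\mu(\theta)$.
\item On $\mathcal G$, points that are not deep have $|\theta\xi_i|\le1$. By \eqref{squares} they contribute at most $C\ell^{-8}b\,\mu(\theta)$.
\item Since $\bar Y_i$ is independent of $R_i$, Step 1 bounds the contribution of deep points on $\mathcal G$ by
\[
C\,\E e^{\theta\bar Y_n}\cdot n\int_{\{nv<b^{-2}\}}(nv)^{-1/2}\le CL^{d-1}b^{-1}\,\E e^{\theta\bar Y_n}.
\]
Splitting on $\mathcal G$ again, $\E e^{\theta\bar Y_n}\le2\E[e^{\theta\bar Y_n};R_n\text{ not deep}]\le C\mu(\theta)$.
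\end{itemize}
Thus the derivative of $\theta^{-1}\log\mu(\theta)$ is at most $C\ell^{-8}b$. Integrating,
\[
\log\E e^{\theta(\bar Y-\E\bar Y)}\le C\ell^{-8}b\,\theta^2\qquad(|\theta|\le\ell^{-21}).
\]
For $z$ as in the theorem, take $\theta=\pm2\ell^3z/\sqrt b$ in Markov's inequality. Since $\E\bar Y=a_n+o(1)$ and $Y=Z-\sigma T$, we find that outside an event of probability $Ce^{-\ell z^2}$,
\[
R\in\mathcal G,\qquad |Z-a_n-\sigma T|\le2\ell^{-2}z\sqrt b,\qquad |T|\le2\sqrt\ell\,z.
\]
When these hold, \eqref{mean} gives
\[
X=\frac{2(Z-a_n)}{\sqrt{2Z}+\sqrt{2a_n}}=\big(T+O(\ell^{-2}z)\big)\big(1+O(\beta)\big),
\]
and so $|X-T|\le z/\ell$.
\end{proof}

\section{Proof of the Calibration}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{weights} and \eqref{mean} give $a_n\asymp b$. Theorem \ref{linear} transfers the normal limit from $T$ to $X$.

For the uniform statement, take any sequence of samples $R\in I^n$ and put $z=X(R)$, so that $p(R)=\P(X\ge z)$. If $z$ is bounded above, the claim follows from the normal limit. Passing to subsequences, it remains to show that $\log p(R)\sim-z^2/2$ when $z\to\infty$.

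If $z\le\ell^{-25}\sqrt b$, Theorem \ref{linear} gives
\[
\P(T\ge z+z/\ell)-Ce^{-\ell z^2}\le p(R)\le\P(T\ge z-z/\ell)+Ce^{-\ell z^2},
\]
and \eqref{cramer} finishes this case.

If $z>\ell^{-25}\sqrt b$, then $\Delta=o(z)$. Lemma \ref{upper} and \eqref{mean} give $\log p(R)\le-(1-o(1))z^2/2$. For the reverse bound when $z\le\frac12\sqrt{b\ell}$, Lemma \ref{lower} gives $p(R)\ge\P(T\ge z+C\Delta)-e^{-b\ell}$, and \eqref{cramer} applies again. When $z>\frac12\sqrt{b\ell}$, we have $\sqrt{a_n}=o(z)$. Since $p$ is itself valid and monotone, \eqref{floor} gives
\[
\log p(R)\ge\log Q(R)=-\tfrac12\big(z+\sqrt{2a_n}\big)^2\sim-z^2/2.\qedhere
\]
\end{proof}

\section{Implementation}

The table $h$ depends only on $n$ and $d$, so one table serves all elements. Evaluating $T$ takes $n$ lookups, each found by rounding $d$ logits. By Theorem \ref{linear}, $\bar\Phi(T(R))-p(R)\to0$ in probability under the null hypothesis, and hence under contiguous alternatives. This requires neither $Q$ nor $a_n$. For arbitrary data, the guarantee is that of Theorem \ref{main}, which uses $Q$ itself.

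Our results are asymptotic, and the rates proved are slow. We have not run numerical experiments, and we make no claim about the cost of solving \eqref{qp} or of computing $a_n$. The proofs do not cover $d=1$, where the matching deficit \eqref{known} no longer dominates its own fluctuations.

\end{document}
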